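\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\dg}[1]{\text{dg}({#1})}
\newcommand{\cl}[1]{\text{cl}({#1})}
\newcommand{\lp}[1]{\text{lp}({#1})}
\newcommand{\wit}[1]{\text{wit}({#1})}
\newcommand{\cost}[1]{\text{cost}({#1})}
\newcommand{\pos}[1]{\langle #1\rangle^{+}}
\newcommand{\ngt}[1]{\langle #1\rangle^{-}}
\newcommand{\Sys}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{\bf Short Resolution Proofs for Logic Programs\\ via Positive Feedback Vertex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Answer Set Programming (ASP) solvers reason by clause learning, whereas static analysis reasons about the cycles of the dependence graph.
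Given a set of \(k\) atoms meeting all positive cycles, static analysis finds the stable models in time \(2^k\) times a polynomial.
It rejects candidates without reaching a conflict, and it has been proposed as a complement to standard solvers.
We prove that resolution reproduces each of these rejections at polynomial cost.
For a finite ground normal program with \(n\) atoms and rule bodies, every assignment of the \(k\) atoms that extends to no stable model is refuted from the completion and loop clauses in \(n^{O(1)}\) steps.
In particular, inconsistent programs without positive cycles have polynomial-size resolution refutations, whatever their treewidth.
We also prove that an idealized solver, which decides at random, restarts after every conflict and keeps all learned clauses, lists the stable models in expected time \(n^{O(k+\log n)}\) without being given the \(k\) atoms.
The constants in the exponents are absolute but large.
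\end{abstract}

\section{Introduction}

Answer Set Programming (ASP) represents a search problem by a logic program and reads the solutions off its stable models~\cite{GL}.
Solvers such as clasp turn the program into clauses and search by propagation and clause learning~\cite{GKS}.
The clauses they learn are obtained by resolution.
An inconsistent program with no short resolution refutation is therefore hard for this kind of search under every heuristic.

Static analysis draws conclusions from the dependence graph instead.
A cycle of this graph is positive if it has an even number of negative arcs, and programs with few such cycles have long been known to be tractable~\cite{LZ,FS}.
Trinh and Benhamou~\cite{TB} studied these cycles through Boolean Networks (BNs); see also~\cite{TBSF}.
They proved that a program with no positive cycle, no fact and a rule for every atom has no stable model.
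They also proved that a Positive Feedback Vertex Set (PFVS) of size \(k\) allows at most \(2^k\) stable models, and they proposed the PFVS algorithm of Aracena, Cabrera-Crot and Salinas~\cite{ACS} as a complement to standard solvers.

That algorithm rests on an inference that solvers do not make.
Assign the PFVS and propagate.
If propagation stalls, then the assignment extends to no model, although no clause has been violated.
This raises the question: \emph{Is reasoning about positive cycles stronger than clause learning?}
The usual structural upper bounds for resolution assume that treewidth or a similar parameter is small~\cite{AR,CL}, and programs without positive cycles can have large treewidth (Example~\ref{ex}).
We know of no earlier polynomial bound even for \(k=0\).
There is also a reason to doubt that one exists.
On planar graphs, the inference turns out to be a pigeonhole argument, of the kind that makes the mutilated chessboard exponentially hard for resolution~\cite{Al,DR}.

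In this work, we show that the answer is nevertheless negative.
Let \(n\) count the atoms and bodies of a finite ground normal program.
Every assignment of a PFVS that extends to no stable model has a resolution refutation of length \(n^{O(1)}\), so an inconsistent program has one of length \(2^kn^{O(1)}\) (Theorem~\ref{thm:main}).
Moreover, a solver does not have to know the PFVS.
With random decisions, a restart after each conflict and no clause deletion, it lists all stable models in expected time \(n^{O(k+\log n)}\) (Theorem~\ref{thm:solver}).
In both results, cycles inside negation-free strongly connected components may be ignored.

The main idea is that each variable of a BN is a \emph{function} of its inputs.
In a planar network, this produces long paths along which the pigeonhole count telescopes, so that it can be read from the two endpoints.
Cutting along such paths locates a contradiction with constant memory.
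We then reduce arbitrary networks to planar ones, using the structure theorem of Robertson, Seymour and Thomas~\cite{RST} and McCuaig~\cite{Mc}.
The work in this reduction is to keep the functional dependence provable at polynomial cost.

Section~\ref{sec:pre} fixes notation and states the cited results.
Section~\ref{sec:main} contains the proofs.
Section~\ref{sec:disc} discusses consequences and limits, and Section~\ref{sec:conc} lists open questions.

\section{Preliminaries}\label{sec:pre}

A Logic Program (LP) \(P\) is a finite set of ground normal rules \(p\gets p_1\land\dots\land p_i\land{\sim}p_{i+1}\land\dots\land{\sim}p_j\).
Stable and supported models are defined as usual~\cite{GL,TB}.
The dependence graph \(\dg{P}\) has an arc from each body atom of a rule to its head, negative if the atom occurs under \(\sim\) and positive otherwise.
Paths and cycles have no repeated vertices, and their sign is the product of the signs of their arcs.
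A PFVS is a set of atoms meeting every positive cycle.
We call \(U\) a \emph{weak PFVS} if no strongly connected component of \(\dg{P}-U\) contains both a positive cycle and a negative arc.
Every PFVS is a weak PFVS.
A strongly connected component is \emph{initial} if no arc enters it from outside.

As in~\cite{GKS}, we use one variable for each atom and one for each distinct body.
Let \(n\geq2\) be their number.
They form a BN \(f\): for an atom \(p\), \(f_p\) is the disjunction of its bodies, and for a body \(\beta\), \(f_\beta\) is the conjunction of its literals.
The signed digraph \(G_P\) has an arc to \(v\) for each literal of \(f_v\), with the sign of that literal.
The atoms on a cycle of \(G_P\) form a cycle of \(\dg{P}\) of the same sign.

The set \(\cl{P}\) of \emph{completion clauses} expresses \(v\leftrightarrow f_v\).
For \(f_v=\bigwedge_i\ell_i\), it contains the clauses \(\neg v\lor\ell_i\) and \(v\lor\bigvee_i\neg\ell_i\), and dually for disjunctions.
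A body is \emph{external} to a set \(X\) of atoms if it belongs to a rule with head in \(X\) and has no unnegated atom of \(X\).
The set \(\lp{P}\) of \emph{loop clauses} contains \(\neg p\lor\bigvee\{\beta:\beta\text{ external to }X\}\) for all \(X\) and \(p\in X\).
The models of \(\cl{P}\) correspond to the supported models, and those of \(\cl{P}\cup\lp{P}\) to the stable models~\cite{ASSAT,GKS}.

A partial assignment \(\alpha\) is a consistent set of literals, and \(\neg\alpha\) is the clause of their negations.
Resolution derivations may use weakening.
A \emph{learning derivation} of width \(\omega\) from \(F\) is a sequence of clauses with at most \(\omega\) literals each, with the following property.
If any clause of the sequence is made false, then unit propagation on the earlier ones falsifies an earlier one or a clause of \(F\).

A square sign matrix is \emph{sign-nonsingular} (SNS) if all real matrices with these signs are nonsingular.
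Equivalently, its determinant has a nonzero term and all nonzero terms have the same sign.
We view the matrix as a signed bipartite graph.
A bipartite graph with \(m\geq3\) nodes on each side is a \emph{brace} if any two nonempty sets on opposite sides with no edge between them have total size at most \(m-2\) (see~\cite[3.1]{RST}).
A brace has minimum degree at least three.
By Hall's theorem, deleting two nodes from each side leaves a graph with a perfect matching.
We use three known facts.
\begin{itemize}
\item[(F1)] A sign matrix with negative diagonal is SNS if and only if the signed digraph of its off-diagonal entries has no positive cycle~\cite{BMQ}.
\item[(F2)] A 2-connected plane bipartite graph with a perfect matching has an SNS signing in which every face of length \(2t\) has sign product \((-1)^{t+1}\)~\cite{Ka}.
\item[(F3)] A brace with an SNS signing is planar, or is the Heawood graph, or has two nodes on each side whose deletion leaves at least three components.
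This follows from the trisum form of the structure theorem for Pfaffian braces~\cite{RST,Mc}; see also~\cite{Th}.
The Heawood graph has 14 nodes and no 4-cycle.
\end{itemize}

\section{Main Results}\label{sec:main}

Lemma~\ref{lem:stall} is a form of the known static argument~\cite{Ar,ACS,TB}.
Lemma~\ref{lem:sat} adapts the game view of resolution~\cite{Pu,AD}, and Lemma~\ref{lem:pages} collects properties of the decomposition in~\cite{RST,Mc} in the signed form we need.
The new results are Lemmas~\ref{lem:planar} and~\ref{lem:brace}, Proposition~\ref{prop}, and Theorems~\ref{thm:main} and~\ref{thm:solver}.

\subsection{Propagation and a Proof Game}

\emph{Propagation} consists of unit propagation and the unfounded-set rule, which makes \(p\) false when all bodies of a loop clause for \(p\) are false.
A partial assignment is \emph{closed} if propagation yields neither a conflict nor a new literal.

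\begin{lemma}\label{lem:stall}
Let \(U\) be a weak PFVS, and let \(\rho\) be a partial assignment that is closed for \(\cl{P}\) and assigns \(U\) but not all variables.
Let \(Z\) be an initial component of the subgraph of \(G_P\) on the unassigned variables.
Then \(Z\) has no positive cycle, and no model of \(\cl{P}\) extends \(\rho\).
If \(U\) is a PFVS, the unfounded-set rule is not needed.
\end{lemma}
\begin{proof}
Suppose that \(Z\) has a positive cycle, which cannot happen for a PFVS.
Then \(\dg{P}\) has no negative arc within the set \(X\) of atoms of \(Z\).
Consider a body of an atom of \(X\).
If it lies in \(Z\), it contains an unnegated atom of \(X\).
Otherwise it is assigned, and it is false because its head is unassigned.
So the unfounded-set rule applies to \(X\), a contradiction.

For \(v\in Z\), the assigned literals of \(f_v\) do not determine \(f_v\).
In a model extending \(\rho\), some unassigned literal of \(f_v\) therefore has the same value as \(v\).
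Following these literals backwards gives a positive cycle in \(Z\).
\end{proof}

We describe derivations by a game.
Prover holds a partial assignment, initially empty.
She may forget a literal, \emph{ask} her opponent for the value of a variable, or \emph{call} a clause from a permitted set.
After a call, the opponent adds a literal of that clause consistent with what she holds.
If he cannot, she wins \emph{outright}.
A \emph{task} is a family of sets of at most two literals.
She wins the task if, after finitely many moves, she holds one of these sets or has won outright.
A clause is the task of holding one of its literals, and \(\tau\lor\tau'\) is the union of two tasks.
Her \emph{memory} is the largest number of literals she holds.

Fix \(w=1100\).
We allow her to call previously proved clauses, at a price.

\begin{definition}
Relative to a clause set \(F\), \(\cost{\tau}\) is defined inductively as the least value of
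\[
\sum_{C\in\Lambda}\bigl(1+2\,\cost{C}\bigr)
\]
over finite sets \(\Lambda\) of clauses such that Prover wins \(\tau\) with memory \(w\), calling \(F\cup\Lambda\).
It is infinite if no finite value arises.
The set \(F\) is \emph{saturated} if it contains every clause with at most three literals and cost at most \(18n^7\).
\end{definition}

Two consequences will be used repeatedly.
The first holds because she can play two games in succession, and the second because \(6n(1+2n^6)\leq18n^7\).
\begin{itemize}
\item[(I)] If, having won \(\tau\), she can go on to win \(\tau'\) with memory \(w\) from \(F\cup\Lambda\), then \(\cost{\tau'}\leq\cost{\tau}+\sum_{C\in\Lambda}(1+2\,\cost{C})\).
\item[(S)] A saturated \(F\) contains every clause of at most three literals that she wins with memory \(w\) from \(F\) and at most \(6n\) clauses of cost at most \(n^6\).
\end{itemize}

\begin{lemma}\label{lem:sat}
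Every clause set \(F_0\) on \(n\) variables has a saturated superset \(F\) with the following property.
If \(F\) contains the empty clause, then \(F_0\) has a resolution refutation of length \(n^{O(1)}\) and a learning refutation of width \(O(\log n)\).
\end{lemma}
\begin{proof}
A win of a clause \(C\) with memory \(w\) gives a resolution derivation of \(C\) from the called clauses, of length at most \(\gamma=(2n+1)^{w+2}\).
Indeed, derive \(C\lor\neg\sigma\) for every winning position \(\sigma\) disjoint from \(C\), in order of the number of moves still needed.
Forgetting is a weakening, asking takes at most one resolution step, and a call takes at most \(n\).
(A call of a tautology is replaced by a question.)

Suppose that \(\cost{C}\leq t\).
Each clause \(C'\) of the corresponding set \(\Lambda\) has \(\cost{C'}+1\leq(t+1)/2\).
By induction on \(t\), \(C\) has a derivation of length at most \((t+1)\gamma\).
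Likewise, replacing each call of \(C'\) by the game for \(C'\), Prover wins \(C\) with no auxiliary clauses and memory \(w(1+\log_2(t+1))\).

Starting from \(F_0\), add the clauses required by saturation one at a time.
There are at most \((2n+1)^3\) additions, which gives the length bound.
For each added clause, she wins outright with memory \(O(\log n)\) from the position that falsifies it.
List \(\neg\sigma\) for all positions \(\sigma\) from which she wins outright with this memory, again in order of the number of moves.
The concatenation of these lists is a learning derivation.
\end{proof}

Until Section~\ref{sec:final}, \(F\) is a fixed saturated set without the empty clause.
A variable is \emph{free} if \(F\) has no unit clause on it.

\subsection{Systems of Gates}

A \emph{gate} \(g\) is a nonempty set of literals on distinct free variables.
One literal \(h\) is its \emph{head}, and the others are its \emph{inputs}.
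The model to keep in mind is \(g=\{\neg v,\ell_1,\dots,\ell_\delta\}\) with head \(\neg v\), where \(v\) is a nonconstant monotone function of the \(\ell_i\).
The literals of such a gate never all have the same value.

A \emph{witness} of \(g\) is a pair \(\{\ell,\neg\ell'\}\) with \(\ell,\ell'\) distinct literals of \(g\), and \(\wit{g}\) is the task of holding one.
For a set \(L\) of literals, \(\pos{L}\) is the clause saying that some member is true, and \(\ngt{L}\) says that some member is false.
Negating all literals of a gate will make no difference, and we do so freely.

Each input \(\ell\) gives an arc from its variable to the variable of \(h\), positive if exactly one of \(\ell,h\) is negated.
An assignment \emph{agrees} with this arc if it gives \(\ell\) and \(h\) different values.
If it agrees with all arcs of a path, then the path is positive exactly when its end variables have equal values.

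\begin{definition}
A \emph{system} is a family of gates in which every occurring variable is the head variable of exactly one gate, and whose digraph is strongly connected and has no positive cycle.
Its gates carry positive integer weights \(\mu(g)\) with sum at most \(n\).

An \emph{answer} of \(g\) is a clause \(\pos{h,A}\) or \(\ngt{h,B}\) of cost at most \(\mu(g)^6\), where \(A,B\) are sets of inputs.
The gate is \emph{exact} if \(\cost{\wit{g}}\leq\mu(g)^6\) and, for every partition \((A,B)\) of its inputs into two possibly empty sets, \(\pos{h,A}\) or \(\ngt{h,B}\) is an answer.
\end{definition}

Exactness says that the head is provably determined once \(A\) is false and \(B\) is true.
An exact gate has the answers \(\pos{g}\) and \(\ngt{g}\), and calling both gives a witness.
By (S), no answer is a unit clause.

The \emph{incidence graph} \(\Gamma\) of a system joins each gate to its variables, with the signs of the literals.
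By (F1), it is SNS.
A \emph{separation} is a partition of the variables into a nonempty set \(S\), one variable \(y\) and a nonempty set \(T\), with no arc from \(T\) to \(S\).
For at least three variables, the definition of a brace says exactly that the digraph is strongly connected and has no separation.
Consequently, an SNS brace gives a system without separation for \emph{every} choice of heads along a perfect matching.

\subsection{Planar Systems}

In the next lemma, Prover may also \emph{request} a witness of a gate, which the opponent must supply as he does after a call.

\begin{lemma}\label{lem:planar}
Consider a system with planar incidence graph, a variable \(z\) and a gate \(g_0\).
Call a gate \emph{ordinary} if it differs from \(g_0\) and does not contain \(z\).
Suppose that each ordinary gate has a family of clauses, none a unit clause, that contains \(\pos{h,A}\) or \(\ngt{h,B}\) for every partition \((A,B)\) of its inputs.
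Then there is a set \(Q\), with at most four clauses from each family, such that one of the following holds for the game with memory \(1000\), calls of \(Q\) and requests for witnesses.
\begin{itemize}
\item[(a)] Prover wins outright.
\item[(b)] For some literal \(\ell\) on a variable of the system, she wins outright from the position \(\{\ell\}\), without requesting a witness of any gate containing \(z\).
\end{itemize}
\end{lemma}
\begin{proof}
A system with one variable has a gate with no witness, so assume that there are \(m\geq2\) variables.
By strong connectivity, \(\Gamma\) is connected and each edge lies in a perfect matching.
Hence \(\Gamma\) is 2-connected~\cite[3.2]{RST}.
Embed it in the sphere.

\medskip\noindent\emph{Step 1: a pigeonhole count.}
Compare the signing of \(\Gamma\) with the one in (F2).
By (F1), they give two signings of the same strongly connected digraph in which all cycles are negative.
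Every closed walk then uses the arcs on which they differ an even number of times, so these arcs form a cut.
Thus the two matrices differ by negating rows and columns.
It follows that every face of \(\Gamma\) of length \(2t\) has sign product \((-1)^{t+1}\).

Put a new node in each face and join it to the variables of that face.
The faces of the resulting graph are quadrilaterals \(x,g,y,\varphi\), with two variables, a gate and a face node.
We call them \emph{tiles}.
A tile is \emph{cut} if the literals of \(g\) on \(x\) and \(y\) have different values.
By the sign condition, an odd number of the tiles at each face node are uncut.

To \emph{mark} a face node is to choose one uncut tile at it.
To mark a gate is to choose two cut tiles at it.
Prover keeps the at most four values that justify the choice.
She can mark a face node by asking its variables in cyclic order, remembering only the first and the current two.
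She can mark a gate by requesting a witness and walking in both directions from one of its literals to the other.

No tile can receive two marks.
Yet if \(\Gamma\) has \(e\) edges, there are \(e\) tiles and, by Euler's formula, \(2m+(e-2m+2)=e+2\) marks.
We must expose this contradiction with bounded memory.

\medskip\noindent\emph{Step 2: lines.}
List the literals of an ordinary gate counterclockwise as \(\ell_0=h,\ell_1,\dots,\ell_\delta\), and identify truth values with \(0\) and \(1\).
Let \(i\) be least such that the family contains \(\pos{\ell_0,\dots,\ell_i}\).
It exists and is positive, since there is no unit clause.
By minimality, the family also contains \(\ngt{\ell_0,\ell_i,\dots,\ell_\delta}\).
Symmetrically, it contains \(\ngt{\ell_0,\dots,\ell_j}\) and \(\pos{\ell_0,\ell_j,\dots,\ell_\delta}\) for some \(j\geq1\).
Put these four clauses in \(Q\).

Holding the values of \(\ell_0\) and \(\ell_i\), Prover can mark the gate so that exactly \(2-\ell_0-\ell_i\) marks lie in the sector from \(\ell_0\) to \(\ell_i\).
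If the values differ, she finds one cut tile on each side.
If both are false, the first clause gives a true literal inside the sector, and hence two cut tiles there.
If both are true, the second clause gives two cut tiles outside it.
In the same way, she can instead place exactly \(\ell_0+\ell_j\) marks in the sector from \(\ell_0\) to \(\ell_j\).

Define \(\text{next}(\neg\ell_0)=\ell_i\) and \(\text{next}(\ell_0)=\neg\ell_j\).
For either literal \(a\) on the head variable, she can thus place exactly \(1+a-\text{next}(a)\) marks to the right of the route from \(a\) through the gate to \(\text{next}(a)\).

A \emph{line} is a path of \(\Gamma\) traced in this way by literals \(a_0,a_1,\dots\), where \(a_{s+1}=\text{next}(a_s)\).
Between \(a_s\) and \(a_t\), the numbers of marks on its right add up to
\begin{equation}\label{eq:line}
(t-s)+a_s-a_t,
\end{equation}
and the rest of the \(2(t-s)\) marks lie on its left.
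A \emph{loop} is a cycle of \(\Gamma\) traced by \(a_0,\dots,a_r\), where \(a_0\) and \(a_r\) are on the same variable.
Necessarily \(a_r=\neg a_0\).
Otherwise, making all \(a_s\) true would agree with every arc of a cycle, and that cycle would be positive.

\medskip\noindent\emph{Step 3: regions.}
A \emph{piece} is a single edge or a subpath of a specified line.
Subpaths of pieces are pieces.
Hence a walk made of \(q\) pieces contains a path with the same ends made of at most \(q\) pieces.

A \emph{region} is a closed disc of tiles whose boundary cycle is divided at \emph{break points} into at most \(120\) pieces.
A \emph{record} of the region consists of the values of the first and last variable of each piece, and of marks for each break point that is not a variable.
The record assigns a number of marks to the region.
Interior gates count two and interior face nodes count one.
Break points contribute their recorded marks inside the region, and the inner gates of each piece are counted by~\eqref{eq:line}.
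The \emph{excess} is this number minus the number of tiles.

Prover can turn any boundary node into a break point without changing the excess.
At a variable, she asks its value.
At an inner gate of a piece, she asks its two neighbours on the line and marks it as in Step~2.

A \emph{chord} is a path through the interior between two distinct boundary nodes.
It is \emph{good} if it has at most \(19\) pieces and each of the two boundary arcs between its ends has at most \(101\).
A good chord cuts the region into two regions.
After breaking at its ends and recording its pieces and break points, she has records of both, and their excesses add up to the old excess.
If the old excess was positive, she keeps a part with positive excess.
This takes at most \(2\cdot141+4\cdot140\) stored values and a few temporary ones.

A single tile cannot have positive excess, since after breaking at all four nodes it would be both cut and uncut.
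So it suffices to find a region \(R_0\) of positive excess in which every subregion with more than one tile has a good chord.

\medskip\noindent\emph{Step 4: the first region.}
If there is no loop, let \(R_0\) consist of all tiles except one incident with \(z\).
By Step~1, every record of it has positive excess.
This will give (a).

Otherwise, note that \(z\) lies on no loop, since the gates of a loop are ordinary.
Choose a loop whose side \(R_0\) not containing \(z\) is minimal under inclusion.
Let the loop have \(r\) gates.
Each gate off the loop is on the same side as its head variable.
So the interior contains equally many gates and variables, say \(v\) of each.
If it contains \(e'\) edges of \(\Gamma\), then it has \(e'-2v+1\) face nodes and \(e'+r\) tiles.
Divide the loop into two pieces at \(a_0\) and at another variable.
By~\eqref{eq:line} and \(a_r=\neg a_0\), it contributes \(r+1\) marks to \(R_0\) for one of the two values of \(a_0\).
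For that value, the excess is
\[
2v+(e'-2v+1)+(r+1)-(e'+r)=2 .
\]
No gate in \(R_0\) contains \(z\), so this will give (b).

In either case, no loop lies in the interior of \(R_0\).
A line started at an interior variable therefore reaches the boundary, the head variable of a gate containing \(z\), or the head variable \(y_0\) of \(g_0\).
The second alternative arises only when \(z\) is on the boundary.
Thus every node is within four pieces of the boundary or within two of \(y_0\).
If the latter kind of node occurs, connectivity puts \(y_0\) within seven pieces of the boundary.
So every node of \(R_0\) is within nine pieces of its boundary.
By truncating paths, the same is true in each subregion.

\medskip\noindent\emph{Step 5: good chords exist.}
This step is in the spirit of decompositions of planar graphs along shortest paths~\cite{PS}.
Let \(R\subseteq R_0\) be a region with \(q\) boundary pieces and no good chord.
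From each node \(u\), choose a path of at most nine pieces that meets the boundary only at its end \(\pi(u)\).

Assign a boundary path \(\sigma(uv)\) from \(\pi(u)\) to \(\pi(v)\) to each edge \(uv\) of \(R\).
A boundary edge is assigned itself.
An interior edge with \(\pi(u)=\pi(v)\) is assigned the empty path.
Any other interior edge yields a chord of at most \(19\) pieces from \(\pi(u)\) to \(\pi(v)\).
As it is not good, one of its arcs has at least \(102\) pieces.
Then \(q\geq101\), and the other arc has at most \(20\) pieces; let this be \(\sigma(uv)\).

Around a tile, the sum modulo two of the four paths has even degrees, so it is empty or the whole boundary.
The sum over all tiles is the whole boundary, since interior edges cancel.
Hence some tile gives the whole boundary.
This is impossible if \(q\geq101\), because four of the paths cover at most \(80\) pieces.
If \(q\leq100\), interior edges contribute nothing, so the boundary of \(R\) is the boundary of that tile.
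Thus \(R\) is a single tile.
\end{proof}

Suppose that all gates not containing \(z\) are exact, and use their answers as the families.
Then (b) would put \(\neg\ell\) in \(F\) by (S).
Since the variables are free, \emph{outcome (a) holds in this case}.

\subsection{Systems without Separations}

Let \(\Gamma\) be an SNS brace.
A \emph{trisector} is a set \(Y=\{x,y,c,d\}\) of two variables and two gates such that \(\Gamma-Y\) has at least three components.
The \emph{torso} of a nonempty union \(K\) of these components is the subgraph on \(K\cup Y\), with all missing edges between \(\{x,y\}\) and \(\{c,d\}\) added.

\begin{lemma}\label{lem:pages}
Let \(\Gamma\) be an SNS brace.
\begin{itemize}
\item[(i)] For every trisector, each component has equally many variables and gates. The added edges can be signed so that the 4-cycle on the trisector has sign product \(-1\) and all torsos are SNS braces.
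\item[(ii)] Suppose that \(\Gamma\) is neither planar nor the Heawood graph, and let \(J\) be a node or a 4-cycle of \(\Gamma\). Then some trisector has two components that avoid \(J\) and have planar torsos.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let \(K_1,\dots,K_r\) be the components.
Each contains nodes of both kinds, since degrees are at least three.
Apply the brace condition to the variables of \(K_i\) and the gates of the other components, and then symmetrically.
This gives the equality.
Of two nonadjacent sets on opposite sides of a torso, one avoids \(Y\) and so has the same neighbours in \(\Gamma\).
A violation of the brace condition in a torso would thus give one in \(\Gamma\).

In the torso of \(K_i\), deleting \(Y\) shows that \(K_i\) has a perfect matching.
Deleting \(y,c,d\) and a neighbour of \(c\) in \(K_i\) shows that \(K_i\cup\{x,c\}\) has one without the edge \(xc\).
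The same holds for the other three pairs.
As \(r\geq3\), the complement in \(\Gamma\) of each of these node sets has a perfect matching.
Hence the corresponding submatrices, with the entry within \(Y\) set to zero, are SNS.

Take any real matrix with the signs of \(\Gamma\), and eliminate the blocks \(K_i\).
The Schur complement is a sum \(M_0+M_1+\dots+M_r\) of \(2\times2\) matrices, where \(M_0\) is the block on \(Y\) and \(M_i\) is contributed by \(K_i\).
For \(i\geq1\), each entry of \(M_i\) is a quotient of determinants of the submatrices just considered, so it has a fixed nonzero sign.
The determinant of the sum has a fixed sign, which we may take to be positive.

Keep only the edges from \(\{x,c\}\) to \(K_i\) and from \(\{y,d\}\) to \(K_j\), and let all other entries at \(Y\) tend to zero.
Here the index \(0\) stands for the direct edge.
Doing the same for the other pairing, we get
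\[
M_i[c,x]\,M_j[d,y]\geq0,\qquad M_i[c,y]\,M_j[d,x]\leq0\qquad(i\neq j).
\]
Since \(r\geq3\), the matrices \(M_1,\dots,M_r\) have one common sign pattern, which the nonzero entries of \(M_0\) share.
It has positive diagonal product and negative antidiagonal product.
Sign the added edges by this pattern.
The Schur complement in every torso then has this pattern, and so is nonsingular.

(ii) We use induction on the size of \(\Gamma\).
Take a trisector \(Y\) by (F3).
In an SNS brace, every 4-cycle has sign product \(-1\), because the remaining nodes have a perfect matching.
So no two nodes have three common neighbours.
Applied to the torso of all components, this shows that \(J\) meets at most one component.

Take two other components.
If both torsos are planar, we are done.
Otherwise, apply induction to a nonplanar one, with the 4-cycle on \(Y\) in the role of \(J\).
We obtain a trisector \(Y'\) of that torso, with two components that avoid \(Y\) and have planar torsos.
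They are also components of \(\Gamma-Y'\), they avoid \(J\), and \(\Gamma-Y'\) has a further component.
\end{proof}

\begin{lemma}\label{lem:brace}
Consider a system without separation, a variable \(z\) and a gate \(g_0\).
Suppose that all gates not containing \(z\) are exact.
Then there is a set \(Q\), consisting of at most four clauses of cost at most \(\mu(g)^6\) for each gate \(g\neq g_0\), such that Prover wins outright with memory \(1020\) by calling \(F\cup Q\) and requesting witnesses.
\end{lemma}
\begin{proof}
If there are at most seven variables, she asks them all.
Some gate then has no witness, since otherwise following agreeing arcs backwards would give a positive cycle.
If \(\Gamma\) is planar, we use outcome (a) of Lemma~\ref{lem:planar}.
In the remaining case, we reduce to a smaller system.

\medskip\noindent\emph{Removing a component.}
Apply Lemma~\ref{lem:pages} with \(J=z\), and add the missing literals on \(x,y\) to \(c\) and \(d\).
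Adding inputs preserves witnesses and exactness.
Of the two components provided, choose one, \(K\), that does not contain both head variables of \(c\) and \(d\).
Exactly two variables of \(K\cup\{x,y\}\) are not head variables of gates of \(K\).
Call them the \emph{entries}.
At most one entry lies in \(K\), and such an entry is the head variable of \(c\) or \(d\).

Make the torso of \(K\) a system by giving the entries to \(c\) and \(d\) as heads, an entry in \(K\) staying with its gate.
Let \(\Sys'\) be the system obtained by deleting \(K\).
If \(c\) or \(d\) loses its head, then exactly one of \(x,y\) loses its gate and becomes the new head variable.
By Lemma~\ref{lem:pages}, \(\Sys'\) has no separation.
All gates keep their weights.

A \emph{violation} at \(c\) is a position in which the literals of \(c\) on \(x\) and \(y\) have the same value, while some literal of \(c\) on \(K\) has the other value.
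Violations at \(d\) are defined likewise.
Given a witness of the old \(c\) or \(d\), Prover asks \(x\) and \(y\), and obtains a witness of the new gate or a violation.

The 4-cycle has sign product \(-1\), so the literals on \(x,y\) are equal in exactly one of \(c,d\).
A violation therefore provides witnesses for both \(c\) and \(d\) in the torso of \(K\).
Apply Lemma~\ref{lem:planar} to this torso.
Its distinguished variable is \(z\) if \(z\in\{x,y\}\) and \(x\) otherwise, and its distinguished gate is \(g_0\) if \(g_0\in K\) and \(c\) otherwise.
Outcome (a) holds.
So she wins outright from any violation, using witnesses of the gates of \(K\) and at most four answers of each of them other than \(g_0\).

If \(z\in\{x,y\}\), put these answers in \(Q\).
The new \(c\) and \(d\) contain \(z\), so \(\Sys'\) satisfies the hypothesis of the lemma.

Assume from now on that \(z\notin\{x,y\}\).
Then all gates of \(K\) are exact, and by (S) the clauses forbidding violations belong to \(F\).
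Writing \(p,q\) for the literals of \(c\) on \(x,y\), these are
\begin{equation}\label{eq:sand}
p\land q\rightarrow\ell,\qquad \ell\rightarrow p\lor q\qquad(\ell\text{ a literal of }c\text{ on }K),
\end{equation}
and similarly for \(d\).
We show that \(c\) stays exact if it does not contain \(z\); the proof for \(d\) is the same.

\medskip\noindent\emph{The entries determine \(K\).}
Let \(\alpha\) assign the two entries.
Call a variable \(v\) of the torso \emph{settled} if it is an entry or \(F\) contains \(\neg\alpha\lor v\) or \(\neg\alpha\lor\neg v\).
We claim that all are settled.
Suppose not; then \(\neg\alpha\notin F\).
Take an initial component of the digraph on the unsettled variables, and delete the settled literals from its gates.
This gives a planar system.

Given a partition \((A,B)\) of the remaining inputs of a gate, add its settled false inputs to \(A\) and its settled true inputs to \(B\).
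Take an answer and delete its settled literals, obtaining a clause \(C\).
By (I), \(\neg\alpha\lor C\) has cost at most \(n^6\).
Since the head is unsettled, \(C\) is not a unit clause.
Apply Lemma~\ref{lem:planar} with these families, which also provide the witnesses while Prover holds \(\alpha\).
By (S), \(F\) contains \(\neg\alpha\) in outcome (a) and \(\neg\alpha\lor\neg\ell\) in outcome (b).
Both are contradictions.

\medskip\noindent\emph{Exactness is preserved.}
By (I) and~\eqref{eq:sand}, the cost of a witness does not increase.
Let \((A,B)\) partition the inputs of the new gate \(c\).
In each case below, we convert one old answer using only \(F\), which by (I) adds no cost.

Case 1: the old head \(h\) is not on \(K\).
Give \(p\) and \(q\) reference values, false if the literal lies in \(A\cup\{h\}\) and true if it lies in \(B\).
Under these values, clauses of \(F\) force a value for each literal of \(c\) on \(K\).
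If the two values are equal, this follows from~\eqref{eq:sand}.
Otherwise the clauses for \(d\) force the entry in \(K\), if there is one, and the entries determine the rest.
Add the literals forced false to \(A\) and the others to \(B\), and take an old answer.

Suppose that it gives Prover a true literal \(\ell\) that was added to \(A\).
She asks \(x\) and \(y\).
Unless she wins outright, \((p,q)\) is neither the reference pair nor \((0,0)\).
The reference pair is not \((1,1)\), since \(\ell\) was forced false.
So one of \(p,q\) that lies in \(A\cup\{h\}\) is true.
The argument for \(B\) is symmetric.
Thus the old answer converts to \(\pos{h,A}\) or \(\ngt{h,B}\).

Case 2: the old head \(h\) is on \(K\).
Say that the new head is \(p\), so the entries are the variables of \(h\) and \(q\).
By symmetry, assume that \(q\in A\).
Add \(p\) and all inputs on \(K\) to \(A\), and take an old answer.
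If it is of the first form, then~\eqref{eq:sand} converts it to \(\pos{p,A}\).
Otherwise it is \(\ngt{h,B}\).
As the entries determine \(p\), \(F\) contains \(h\lor q\lor p\) or \(h\lor q\lor\neg p\).
Together with~\eqref{eq:sand}, the first clause yields \(p\lor q\), and hence \(\pos{p,A}\).
The second yields \(h\lor\neg p\), which converts the old answer to \(\ngt{p,B}\).

\medskip\noindent\emph{The whole strategy.}
Repeat the reduction until the system is planar or has at most seven variables.
Prover plays the game for this last system.
When she needs a witness, she requests it for the original gate and converts it through the successive reductions, with constant extra memory.
If she meets a violation forbidden by \(F\), she wins.
If she meets any other violation, she forgets everything else and starts the game for that torso.
This game needs only witnesses from before that reduction, so she switches finitely often and memory does not accumulate.
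Each gate contributes to \(Q\) at most once, either when it is deleted or in the last system.
\end{proof}

\subsection{Arbitrary Systems}

A separation allows a whole subnetwork, with its own cycles, to act as a single gate with many inputs.
We must show that this gate is exact.
The exceptional variable \(z\) and the clause \(E\) below make that induction possible.

\begin{proposition}\label{prop}
Let \(\Sys\) be a system of total weight \(\mu\), let \(z\) be one of its variables, and let \(E\) be a clause.
Suppose that \(\cost{\wit{g}\lor E}\leq\mu(g)^6\) for every gate \(g\), and that all gates not containing \(z\) are exact.
Then \(\cost{E}\leq\mu^6\).
\end{proposition}
\begin{proof}
We use induction on the number of variables.

\medskip\noindent\emph{No separation.}
Let \(g_0\) be a heaviest gate.
Prover first wins \(\wit{g_0}\lor E\) and keeps the witness.
She then follows Lemma~\ref{lem:brace}, obtaining the other witnesses by calling \(\pos{g}\lor E\) and \(\ngt{g}\lor E\).
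By (I), the cost is at most
\begin{equation}\label{eq:weight}
\mu(g_0)^6+18\sum_{g\neq g_0}\mu(g)^6\ \leq\ \sum_g\mu(g)\,\mu^5=\mu^6,
\end{equation}
since \(\mu\geq2\mu(g)\) for \(g\neq g_0\).

\medskip\noindent\emph{The two sides of a separation.}
Let \((S,y,T)\) be a separation, and let \(s\in S\) have an arc into \(T\cup\{y\}\).
There is a path from \(y\) to \(s\), and it avoids \(T\).
There is also a path from \(s\) to \(y\) with all inner vertices in \(T\).
Any two such paths form a negative cycle.
So all paths of the first kind have one sign, and all paths of the second kind have the other.
Put \(s^*=s\) if the first sign is positive and \(s^*=\neg s\) otherwise.

Let \(g^*\) be the gate with head \(y\) and inputs all these \(s^*\).
The gates of \(S\), together with \(g^*\), form a system \(\Sys_S\).
Replacing every \(s^*\) by \(y\) in the gates of \(T\cup\{y\}\), and merging equal literals, gives a system \(\Sys_T\).
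Indeed, both digraphs are strongly connected, and their cycles lift to cycles of \(\Sys\) of the same sign.
No gate acquires both \(y\) and \(\neg y\), since this would give a positive loop or two cycles of opposite signs.

Call \(T\) the \emph{available} side if \(z\notin T\), and call \(S\) available otherwise.
Choose a separation whose available side is smallest.
The system on that side has no separation \((S',y',T')\), for the following reasons.
For \(\Sys_T\), the set \(T'\) (if \(y\notin T'\)) or \(S'\) (if \(y\in T'\)) would be a smaller available side in \(\Sys\).
For \(\Sys_S\), the set \(S'\) (if \(y\notin S'\)) or \(T'\) (if \(y\in S'\)) would be one.

\medskip\noindent\emph{Case 1: \(S\) is available.}
All gates of \(S\) are exact, since \(z\in T\).
Give \(g^*\) weight one, and apply Lemma~\ref{lem:brace} to \(\Sys_S\) with \(y\) as the distinguished variable.
A position with \(s^*\neq y\) is a witness of \(g^*\).
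By (S), \(F\) therefore contains both clauses of each equivalence \(s^*\leftrightarrow y\).

By (I), witnesses and answers now carry over to \(\Sys_T\) at no extra cost.
For answers, pull a partition back to the old inputs, placing in \(A\) any input that merged with the head.
Apply induction to \(\Sys_T\).

\medskip\noindent\emph{Case 2: \(T\) is available.}
Give \(g^*\) the total weight \(\mu^*\) of the gates of \(T\cup\{y\}\).
After asking \(y\), a witness of one of these gates yields a witness of its image in \(\Sys_T\) or a witness of \(g^*\).
The gates of \(\Sys_T\) not containing \(y\) are unchanged and exact.
So the strategy leading to~\eqref{eq:weight}, played on \(\Sys_T\) with \(y\) distinguished, shows that
\[
\cost{\wit{g^*}\lor E}\leq(\mu^*)^6 .
\]
We can finish by induction on \(\Sys_S\), once we prove that \(g^*\) is exact when it does not contain \(z\).
In that situation, all gates of \(T\cup\{y\}\) are exact.
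The same strategy with \(E\) empty then bounds \(\cost{\wit{g^*}}\).

Let \((A,B)\) partition the inputs of \(g^*\).
Start with the partial assignment \(\rho\) that makes \(A\) false.
Suppose that the gate of an unassigned \(v\in T\cup\{y\}\) has an answer whose literals are all false under \(\rho\), except the one on \(v\).
Then extend \(\rho\) to satisfy this answer.
Continue until \(y\) is assigned or no step applies.

Answers are not unit clauses.
Each newly assigned variable therefore has an arc, with which \(\rho\) agrees, from an earlier one.
Following these arcs backwards gives an agreeing path from some \(s\) with \(s^*\in A\).

Suppose first that \(y\) is assigned.
Its path has the sign of the arc from \(s\) to \(y\) in \(\Sys_S\), so \(\rho\) makes \(y\) true.
Prover calls the answer used for \(y\).
She obtains \(y\), a literal of \(A\), or a literal on an earlier variable of \(T\) that is false under \(\rho\).
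In the last case, she calls the answer used for that variable, and so on.
In this way she wins \(\pos{y,A}\).
She wins the answer of the heaviest gate involved at the outset and keeps its literal.
By (I) and the inequality in~\eqref{eq:weight}, the cost is at most \((\mu^*)^6\).

Suppose now that \(y\) is not assigned.
We show that \(E'=\ngt{y,B}\) is an answer.
Let \(D\) be the set of assigned variables of \(T\), and for \(v\in D\) let \(v^*\) be its literal that is false under \(\rho\).
Extending the agreeing path backwards through \(S\), we get a path from \(y\) to \(v\) through \(S\cup D\) that is positive exactly when \(v^*=v\).

Let \(W\) consist of the variables that can reach \(y\) within \((T\setminus D)\cup\{y\}\).
In the gates of \(W\), replace every \(s^*\) and every \(v^*\) by \(y\).
As for \(\Sys_T\), the paths just described lift cycles to cycles of \(\Sys\) of the same sign.
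So the result is a system, with fewer variables than \(\Sys\).
Its gates not containing \(y\) are unchanged and exact.

Consider any other gate \(g\) of this system, and let \(g^\circ\) be the original gate, with head \(h\).
After negating both if necessary, every literal of \(g^\circ\) not on \(W\setminus\{y\}\) is \(y\) or a starred literal.
Let \(A_g\) consist of those that are false under \(\rho\); the others lie in \(B\cup\{y\}\).
Since the construction of \(\rho\) has stopped, \(\pos{h,A_g}\) is not an answer.
By exactness, \(\ngt{g^\circ\setminus A_g}\) is one.

Prover wins this answer and asks \(y\).
Either she holds a literal of \(E'\), or \(y\) is true and a literal of \(g\) on \(W\setminus\{y\}\) is false.
Hence \(\cost{\wit{g}\lor E'}\leq\mu(g)^6\).
Induction, with \(y\) and \(E'\) in place of \(z\) and \(E\), gives \(\cost{E'}\leq(\mu^*)^6\).
Thus \(g^*\) is exact.
\end{proof}

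\subsection{Positive Cycles and Clause Learning}\label{sec:final}

We now return to logic programs.

\begin{theorem}\label{thm:main}
There is an absolute constant \(a\) with the following property.
Let \(P\) be an LP with \(n\geq2\) atoms and bodies, and let \(U\) be a weak PFVS of size \(k\).
If an assignment \(\alpha\) of \(U\) extends to no stable model, then \(\neg\alpha\) has a resolution derivation of length at most \(n^a\), and a learning derivation of width at most \(k+a\log_2n\), from \(\cl{P}\cup\lp{P}\).
If \(U\) is a PFVS and \(\alpha\) extends to no supported model, then \(\cl{P}\) suffices.

In particular, if \(P\) has no stable model, then \(\cl{P}\cup\lp{P}\) has a resolution refutation of length at most \(2^k(n^a+1)\).
\end{theorem}
\begin{proof}
Let \(F_0\) consist of the stated clauses and the unit clauses of \(\alpha\), and take \(F\) from Lemma~\ref{lem:sat}.
Suppose that \(F\) lacks the empty clause.
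By saturation, its unit clauses form a closed assignment that falsifies no clause of \(F_0\).
(In the case of supported models, we omit the unfounded-set rule.)
As \(F_0\) is unsatisfiable, some variable is free.
Let \(Z\) be an initial component of the subgraph of \(G_P\) on the free variables.
By Lemma~\ref{lem:stall}, it has no positive cycle.

For \(v\in Z\), form the gate with head \(\neg v\) whose inputs are the free literals of \(f_v\), and give it weight one.
Suppose that \(f_v\) is a conjunction.
Since \(v\) is free, its other literals are fixed true, there is at least one input, and no two inputs are complementary.
The completion clauses give a witness at cost zero.
At the same cost, they give \(\pos{\neg v,A}\) if \(A\neq\emptyset\) and \(\ngt{\neg v,B}\) if \(A=\emptyset\).
So the gate is exact, and disjunctions are dual.

These gates form a system with digraph \(Z\).
By Proposition~\ref{prop}, the empty clause has cost at most \(n^6\), contrary to saturation.

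Thus \(F_0\) has the two refutations of Lemma~\ref{lem:sat}.
Adding the literals of \(\neg\alpha\) to their clauses, and dropping tautologies, removes the use of the unit clauses of \(\alpha\).
For the last statement, resolve the \(2^k\) clauses \(\neg\alpha\) together.
\end{proof}

\begin{example}\label{ex}
For \(m\geq2\), take atoms \(p_{i,t}\) with \(1\leq i\leq m\), \(t\in\mathbb{Z}_{2m}\) and \(i+t\) even.
Define each \(p_{i,t+1}\) as either the conjunction or the disjunction of those of \(p_{i-1,t}\) and \(p_{i+1,t}\) that exist, with the body atoms negated when \(t=0\).
The dependence graph is drawn on a cylinder without crossings, and all arcs run in the same direction around it.
Every cycle winds once and has exactly one negative arc.
By~\cite[Theorem~9]{TB}, there is no stable model.
The graph has treewidth \(\Omega(m)\) and \(\lfloor m/2\rfloor\) disjoint cycles, so the bounds from tree decompositions and ordinary feedback vertex sets are exponential in \(m\).
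Theorem~\ref{thm:main} applies with \(U=\emptyset\).
\end{example}

Finally, consider the following \emph{randomized solver}.
It starts with \(\cl{P}\), adds loop clauses when the unfounded-set rule uses them, and never deletes a clause.
In each \emph{round}, it propagates from the empty assignment.
It then repeatedly decides a uniformly random unassigned literal, on an atom or a body, and propagates.
A round ends in one of three ways.
\begin{itemize}
\item At a conflict with no decision, the solver stops.
\item At any other conflict, it learns an asserting clause, such as the first-UIP clause. This is a consequence of its clauses that is currently false and has exactly one literal assigned at the last decision level.
\item At a total assignment without conflict, it outputs the stable model and adds the clause excluding this assignment.
\end{itemize}

\begin{theorem}\label{thm:solver}
Let \(P\) be an LP with \(n\geq2\) atoms and bodies that has a weak PFVS of size \(k\).
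The randomized solver lists all stable models of \(P\) and stops in expected time \(n^{O(k+\log n)}\).
\end{theorem}
\begin{proof}
We adapt the absorption argument of~\cite{AFT,PD}.
Let \(U\) be the weak PFVS, and put \(\omega=k+\lceil a\log_2n\rceil\).
We claim that in every round, some sequence of at most \(\omega\) decisions ends the round.
Suppose not, and let ``closed'' refer to the current clauses.

Let \(C\) have at most \(\omega\) literals and be falsified by no closed assignment.
Then every closed \(\rho\) that falsifies \(C\setminus\{\ell\}\), where \(\ell\in C\), satisfies \(\ell\).
Otherwise, decide the negations of the literals of \(C\setminus\{\ell\}\), skipping those already assigned.
Propagation stays within \(\rho\), so we can then make \(\ell\) false as well.
The round has not ended, and we have a closed assignment falsifying \(C\).

By induction along a learning derivation of width \(\omega\) from \(\cl{P}\cup\lp{P}\), it follows that no closed assignment falsifies any of its clauses.
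Now decide the atoms of \(U\) one by one.
We reach a closed assignment that is not total and extends some assignment \(\alpha\) of \(U\).
By Theorem~\ref{thm:main}, \(\alpha\) extends to a stable model.
By Lemma~\ref{lem:stall}, propagation from \(\alpha\) then assigns every variable.
This contradiction proves the claim.

Hence each round ends within \(\omega\) decisions with probability at least \((2n)^{-\omega}\), whatever happened before.
For each set of fewer than \(\omega\) literals, count the variables assigned by propagation from it, counting a conflict as \(n+1\).
These numbers never decrease.
A conflict after \(j\) decisions, with \(1\leq j\leq\omega\), increases the number for the first \(j-1\) decisions, since the learned clause is asserting.
So there are at most \((n+1)(2n+1)^\omega\) such conflicts.
There are at most \(2^k\) outputs, because a stable model is determined by its values on \(U\).
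The expected number of rounds is therefore \(n^{O(\omega)}\).
The same is true of its second moment, as the waiting times are dominated by geometric variables.
Each round adds \(n^{O(1)}\) clauses and takes time \(n^{O(1)}\) per stored clause, which gives the time bound.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Computation of stable models}

Theorem~\ref{thm:main} shows that resolution matches the bound \(2^kn^{O(1)}\) of the PFVS method.
Clause learning with restarts and suitably chosen decisions simulates resolution with polynomial overhead~\cite{PD}.
So if \(P\) has a PFVS of size \(k\) and no supported model, a SAT solver of this kind has a run of length \(2^kn^{O(1)}\) on \(\cl{P}\).

The exponential dependence on \(k\) is necessary.
Take an unsatisfiable 3-CNF with \(k\) variables and \(O(k)\) clauses that needs resolution length \(2^{\Omega(k)}\)~\cite{CS}.
Use the rules \(x\gets{\sim}x'\) and \(x'\gets{\sim}x\) for each variable.
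For each clause, add a rule \(e\gets{\sim}e\land{\sim}u_1\land{\sim}u_2\land{\sim}u_3\), where \(e\) is new and the \(u_i\) are the atoms representing its literals.
This program has a PFVS of size \(k\) and \(n=O(k)\).
Substituting literals and constants for its variables turns any refutation of its clauses into one of the 3-CNF.

These results concern the power of a form of reasoning, and they do not give a faster algorithm than~\cite{ACS}.
Our exponents are far too large for practice, and practical solvers neither decide uniformly at random nor keep every clause.
Static analysis may therefore still save much time as a preprocessing step.

\subsection{Fixed points of Boolean networks}

Any BN can be written as an LP with one rule for each prime implicant of each function.
The dependence graph of this LP is the influence graph of the BN, and its supported models are the fixed points.
By Theorem~\ref{thm:main}, a BN with no fixed point and a PFVS of size \(k\) has a resolution proof of this fact of length \(2^kn^{O(1)}\), where \(n\) counts variables and prime implicants.
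The proof can be checked without examining any cycle.

\section{Conclusion and Future Work}\label{sec:conc}

For finite ground normal programs, the rejections that static analysis derives from a PFVS all have polynomial-size resolution proofs.
When the PFVS has logarithmic size, an idealized solver that is not given it lists the stable models in expected quasi-polynomial time.

Three questions remain open.
First, can the term \(\log n\) be removed from Theorem~\ref{thm:solver}?
Second, does Theorem~\ref{thm:main} hold when \(U\) only has to meet the positive cycles that contain a negative arc, as in~\cite{LZ,FS}?
Weak PFVSs cover part of this case, but a component that mixes negation-free cycles with negative arcs is outside the scope of (F3).
Third, is there a proof that avoids the structure theorem and gives a small exponent?

\begin{thebibliography}{99}

\bibitem{Al} M.~Alekhnovich. Mutilated chessboard problem is exponentially hard for resolution. \emph{Theoret. Comput. Sci.} 310, 2004.

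\bibitem{AR} M.~Alekhnovich and A.~Razborov. Satisfiability, branch-width and Tseitin tautologies. \emph{Comput. Complexity} 20, 2011.

\bibitem{Ar} J.~Aracena. Maximum number of fixed points in regulatory Boolean networks. \emph{Bull. Math. Biol.} 70, 2008.

\bibitem{ACS} J.~Aracena, L.~Cabrera-Crot, and L.~Salinas. Finding the fixed points of a Boolean network from a positive feedback vertex set. \emph{Bioinformatics} 37, 2021.

\bibitem{AD} A.~Atserias and V.~Dalmau. A combinatorial characterization of resolution width. \emph{J. Comput. System Sci.} 74, 2008.

\bibitem{AFT} A.~Atserias, J.~K. Fichte, and M.~Thurley. Clause-learning algorithms with many restarts and bounded-width resolution. \emph{J. Artif. Intell. Res.} 40, 2011.

\bibitem{BMQ} L.~Bassett, J.~Maybee, and J.~Quirk. Qualitative economics and the scope of the correspondence principle. \emph{Econometrica} 36, 1968.

\bibitem{CL} S.~Cai and Z.~Li. Short resolution refutations for CNFs with bounded weighted incidence treewidth. arXiv:2610.02047, 2026.

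\bibitem{CS} V.~Chv\'atal and E.~Szemer\'edi. Many hard examples for resolution. \emph{J. ACM} 35, 1988.

\bibitem{DR} S.~Dantchev and S.~Riis. ``Planar'' tautologies hard for resolution. In \emph{Proc. FOCS}, 2001.

\bibitem{FS} J.~K. Fichte and S.~Szeider. Backdoors to tractable answer set programming. \emph{Artif. Intell.} 220, 2015.

\bibitem{GKS} M.~Gebser, B.~Kaufmann, and T.~Schaub. Conflict-driven answer set solving: From theory to practice. \emph{Artif. Intell.} 187--188, 2012.

\bibitem{GL} M.~Gelfond and V.~Lifschitz. The stable model semantics for logic programming. In \emph{Proc. ICLP/SLP}, 1988.

\bibitem{Ka} P.~W. Kasteleyn. Graph theory and crystal physics. In \emph{Graph Theory and Theoretical Physics}, Academic Press, 1967.

\bibitem{LZ} F.~Lin and X.~Zhao. On odd and even cycles in normal logic programs. In \emph{Proc. AAAI}, 2004.

\bibitem{ASSAT} F.~Lin and Y.~Zhao. ASSAT: Computing answer sets of a logic program by SAT solvers. \emph{Artif. Intell.} 157, 2004.

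\bibitem{Mc} W.~McCuaig. P\'olya's permanent problem. \emph{Electron. J. Combin.} 11, R79, 2004.

\bibitem{PS} M.~Pilipczuk and S.~Siebertz. Polynomial bounds for centered colorings on proper minor-closed graph classes. \emph{J. Combin. Theory Ser. B} 151, 2021.

\bibitem{PD} K.~Pipatsrisawat and A.~Darwiche. On the power of clause-learning SAT solvers as resolution engines. \emph{Artif. Intell.} 175, 2011.

\bibitem{Pu} P.~Pudl\'ak. Proofs as games. \emph{Amer. Math. Monthly} 107, 2000.

\bibitem{RST} N.~Robertson, P.~D. Seymour, and R.~Thomas. Permanents, Pfaffian orientations, and even directed circuits. \emph{Ann. of Math.} 150, 1999.

\bibitem{Th} R.~Thomas. A survey of Pfaffian orientations of graphs. In \emph{Proc. ICM}, vol.~III, 2006.

\bibitem{TB} V.-G. Trinh and B.~Benhamou. Static analysis of logic programs via Boolean networks. arXiv preprint, July 2024.

\bibitem{TBSF} V.-G. Trinh, B.~Benhamou, S.~Soliman, and F.~Fages. On the Boolean network theory of Datalog\(^\neg\). arXiv:2504.15417, 2025.

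\end{thebibliography}

\end{document}
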